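# Nonlinear Transversality of Convex Sets: A Direct Proof of the Dual Necessary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuong and Kruger established normal cone necessary conditions for $\varphi$-semitransversality, $\varphi$-subtransversality and $\varphi$-transversality of finitely many convex sets in a normed space, for convex differentiable $\varphi$ with $\varphi'_+(0)>0$. We derive all three, with the same constants and neighbourhoods, from the definitions by one short computation. It uses no slopes, subdifferential calculus or separation theorem. The computation gives a stronger inequality, in which the sets remain convex but $\varphi$ need not be convex or differentiable. Both of its coefficients are best possible for $\varphi(t)=\kappa t$ with $\kappa>1$.

**Keywords:** transversality, subtransversality, semitransversality, convex set, normal cone.

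**Mathematics Subject Classification:** 49J52, 49J53, 90C25.

## 1. Introduction

Transversality properties control how far one has to move from a given point to reach the intersection of several sets or of their small translates. This paper concerns the necessary conditions for such properties obtained by Cuong and Kruger [3].

Throughout, $\Omega_1,\dots,\Omega_n$ ($n\ge2$) are subsets of a real normed space $X$, the point $\bar x$ lies in all of them, and the index $i$ runs over $1,\dots,n$. Let $\mathcal C$ be the class of continuous strictly increasing functions from $\mathbb R_+$ onto $\mathbb R_+$. Those with a positive derivative at every $t>0$ form the class $\mathcal C^1$. The following notions are those of [3, Definition 1.1].

**Definition 1.1.** Given $\varphi\in\mathcal C$, the collection $\{\Omega_1,\dots,\Omega_n\}$ is called

(i) *$\varphi$-semitransversal* at $\bar x$ with $\delta>0$ if
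$$\bigcap_i(\Omega_i-x_i)\cap B_\rho(\bar x)\ne\emptyset$$
whenever $x_i\in X$ and $\max_i\varphi(\|x_i\|)<\rho<\delta$;

(ii) *$\varphi$-subtransversal* at $\bar x$ with $\delta_1,\delta_2>0$ if
$$\bigcap_i\Omega_i\cap B_\rho(x)\ne\emptyset$$
whenever $x\in B_{\delta_2}(\bar x)$ and $\max_i\varphi(d(x,\Omega_i))<\rho<\delta_1$;

(iii) *$\varphi$-transversal* at $\bar x$ with $\delta_1,\delta_2>0$ if
$$\bigcap_i(\Omega_i-\omega_i-x_i)\cap B_\rho(0)\ne\emptyset$$
whenever $\omega_i\in\Omega_i\cap B_{\delta_2}(\bar x)$, $x_i\in X$ and $\max_i\varphi(\|x_i\|)<\rho<\delta_1$.

The main result of [3] is a normal cone inequality for convex sets, stated once for each property [3, Theorems 4.5, 4.12 and 4.19]. Its proof introduces an auxiliary function on $X^{n+1}$ and a norm depending on a parameter. Slope estimates for this function are imported from a companion paper and turned into estimates for its subgradients. The subdifferential is then computed with the convex sum rule, a chain rule and a formula for the subdifferential of a maximum of norms. The shortest variant known to us replaces the slope estimates by the fact that an error bound for a convex function bounds its subgradients from below; see [6, Proposition 3.1(iii)]. That variant still needs the auxiliary function, the special norm and the passage between subgradients and normals.

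Our proof needs none of these. The definition supplies a point in an intersection, and we evaluate the given functionals at that point. The whole computation is display (8) below, and it serves all three properties. It also shows that the normalization $\sum_i\|x_i^*\|=1$ in [3] can be dropped. Convexity and differentiability of $\varphi$ are needed only to pass from the resulting inequality to the weaker one of [3].

The ingredients have precedents. Testing normals at a common point of translated sets is the familiar argument for the necessity half of the dual criterion for linear transversality; for this criterion see Kruger [8] and [10, Theorem 1]. A dual necessary condition for semiregularity of mappings is given in [9, Theorem 6(iv)]; see also [2, Section 3]. Kruger, Luke and Thao [10, Theorem 3] characterized linear subtransversality of two closed convex sets in a Banach space by means of almost normal vectors. The relation between normal and almost normal vectors is examined by Bui and Kruger [1]. That the three properties can be written in a common form is visible in [5, Theorem 3.1]. What is added here is that the direct test, applied to arbitrary functionals, yields the nonlinear conditions of [3] with their exact constants. The sufficient conditions that [3] quotes from [4] are not treated.

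Section 2 fixes notation and records two elementary inequalities. Section 3 contains the computation. Section 4 deduces the three theorems and shows that the coefficients are sharp. Section 5 applies them to transversality of a mapping to a set.

## 2. Notation and preliminaries

We write $X^*$ for the dual of $X$, $B_\rho(x)$ for the open ball of radius $\rho$ about $x$, and $d(x,\Omega)$ for the distance from $x$ to $\Omega$. A product of spaces carries the maximum norm, so its dual carries the sum norm.

The normal cone to a convex set $\Omega$ at $\omega\in\Omega$ is
$$N_\Omega(\omega):=\{v^*\in X^*\mid\langle v^*,w-\omega\rangle\le0\ \text{ for all } w\in\Omega\}.$$
For $x^*\in X^*$, $w\in\Omega$ and $v^*\in N_\Omega(\omega)$, we have $\langle x^*,w-\omega\rangle\le\langle x^*-v^*,w-\omega\rangle\le\|x^*-v^*\|\,\|w-\omega\|$. Taking the infimum over $v^*$ gives
$$\langle x^*,w-\omega\rangle\le d(x^*,N_\Omega(\omega))\,\|w-\omega\|.\tag{1}$$

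If $\varphi\in\mathcal C$ is convex and $t>0$, the slope of its chord over $[0,t]$ lies between the derivatives at the endpoints:
$$\varphi'_+(0)\le\frac{\varphi(t)}t\le\varphi'(t).\tag{2}$$
Here $\varphi'_+(0)$ is the right derivative at $0$, and only the second inequality requires differentiability at $t$. When $\varphi'_+(0)>0$, we put
$$\mu:=(\varphi'_+(0))^{-1}+1.$$

The dual conditions involve two numbers attached to points $\omega_i\in\Omega_i$ and functionals $x_i^*\in X^*$:
$$\sigma:=\Big\|\sum_i x_i^*\Big\|,\qquad \eta:=\sum_i d\big(x_i^*,N_{\Omega_i}(\omega_i)\big).\tag{3}$$

## 3. Transversality properties of collections of sets

Each part of Definition 1.1 says that, when certain points $\omega_i\in\Omega_i$ are displaced by vectors $a_i$, one short vector $u$ returns all of them to their sets. Precisely, for suitable $\omega_i$, $a_i$ and $\delta$, and with $t:=\max_i\|a_i\|$, it provides the following condition:
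$$\text{for each }\rho\in\,]\varphi(t),\delta[\ \text{ there is } u\in X \text{ with } \|u\|<\rho \text{ and } \omega_i+a_i+u\in\Omega_i \text{ for all } i.\tag{4}$$
Nothing else about transversality will be used.

**Proposition 3.1.** *Let the sets $\Omega_i$ be convex, $\varphi\in\mathcal C$ and $\delta>0$. Suppose that $\omega_i\in\Omega_i$ and $a_i\in X$ satisfy (4), where $t:=\max_i\|a_i\|\in\,]0,\varphi^{-1}(\delta)[$. If $x_i^*\in X^*$ and*
$$\sum_i\langle x_i^*,a_i\rangle=t,\tag{5}$$
*then*
$$\varphi(t)\,\sigma+\big(t+\varphi(t)\big)\,\eta\ge t.\tag{6}$$
*If moreover $\varphi\in\mathcal C^1$ is convex and $\varphi'_+(0)>0$, then*
$$\varphi'(t)\,(\sigma+\mu\eta)\ge1.\tag{7}$$

**Proof.** Take $\rho$ and $u$ as in (4). Since $\|a_i+u\|\le t+\rho$, equality (5) and inequality (1) with $w:=\omega_i+a_i+u$ give
$$t=\sum_i\langle x_i^*,a_i+u\rangle-\Big\langle\sum_i x_i^*,u\Big\rangle\le(t+\rho)\,\eta+\rho\,\sigma.\tag{8}$$
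Letting $\rho\downarrow\varphi(t)$ proves (6). Under the additional assumptions, (2) gives $t+\varphi(t)\le\mu\varphi(t)$ and $\varphi(t)\le t\varphi'(t)$, so (6) implies (7). $\square$

The subdifferential estimates that precede the theorems in [3] are not needed for our proof. For completeness, we show that they follow from the same vector $u$. Below, $\partial$ is the subdifferential of convex analysis.

**Proposition 3.2.** *Let $\Omega_i$, $\varphi$, $\delta$, $\omega_i$, $a_i$ and $t$ be as in Proposition 3.1, with $\varphi$ convex and $\varphi'_+(0)>0$. Let $x,x_i\in X$ satisfy $a_i=x+x_i-\omega_i$, and define*
$$\hat f(v_1,\dots,v_n,v):=\begin{cases}\varphi\big(\max_i\|v_i-x_i-v\|\big)&\text{if } v_i\in\Omega_i\text{ for all } i,\\ +\infty&\text{otherwise.}\end{cases}$$
*Then $\|z^*\|+\mu\sum_i\|z_i^*\|\ge1$ for all $(z_1^*,\dots,z_n^*,z^*)\in\partial\hat f(\omega_1,\dots,\omega_n,x)$.*

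**Proof.** Take $\rho$ and $u$ as in (4). The function $\hat f$ equals $\varphi(t)$ at $(\omega_1,\dots,\omega_n,x)$ and vanishes at $(\omega_1+a_1+u,\dots,\omega_n+a_n+u,x+u)$. The subgradient inequality therefore gives
$$\varphi(t)\le\rho\|z^*\|+(t+\rho)\sum_i\|z_i^*\|.$$
Let $\rho\downarrow\varphi(t)$ and use $t+\varphi(t)\le\mu\varphi(t)$. $\square$

## 4. Dual necessary conditions

The three theorems below contain, in order, Theorems 4.5, 4.12 and 4.19 of [3]. The conclusion of each of those theorems is (7), that is,
$$\varphi'(t)\Big(\Big\|\sum_i x_i^*\Big\|+\mu\sum_i d\big(x_i^*,N_{\Omega_i}(\omega_i)\big)\Big)\ge1,$$
asserted there under the extra restriction $\sum_i\|x_i^*\|=1$. As in [3], the space need not be complete and the sets need not be closed.

### 4.1. Semitransversality

**Theorem 4.1.** *Let $\varphi\in\mathcal C$, and let the collection of convex sets $\{\Omega_1,\dots,\Omega_n\}$ be $\varphi$-semitransversal at $\bar x$ with $\delta$. Suppose that $x_i\in X$ and $x_i^*\in X^*$ satisfy*
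$$0<t:=\max_i\|x_i\|<\varphi^{-1}(\delta),\qquad\sum_i\langle x_i^*,x_i\rangle=t.$$
*Then (6) holds with $\omega_i:=\bar x$. So does (7) if $\varphi\in\mathcal C^1$ is convex and $\varphi'_+(0)>0$.*

**Proof.** For $\rho\in\,]\varphi(t),\delta[$, Definition 1.1(i) gives $u$ with $\|u\|<\rho$ and $\bar x+x_i+u\in\Omega_i$ for all $i$. Apply Proposition 3.1 with $\omega_i:=\bar x$ and $a_i:=x_i$. $\square$

### 4.2. Subtransversality

**Theorem 4.2.** *Let $\varphi\in\mathcal C$, and let the collection of convex sets $\{\Omega_1,\dots,\Omega_n\}$ be $\varphi$-subtransversal at $\bar x$ with $\delta_1,\delta_2$. Suppose that $x\in B_{\delta_2}(\bar x)$, $\omega_i\in\Omega_i$ and $x_i^*\in X^*$ satisfy*
$$0<t:=\max_i\|x-\omega_i\|<\varphi^{-1}(\delta_1),\qquad\sum_i\langle x_i^*,x-\omega_i\rangle=t.$$
*Then (6) holds. So does (7) if $\varphi\in\mathcal C^1$ is convex and $\varphi'_+(0)>0$.*

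**Proof.** We have $d(x,\Omega_i)\le t$. Hence, for $\rho\in\,]\varphi(t),\delta_1[$, Definition 1.1(ii) gives $u$ with $\|u\|<\rho$ and $x+u\in\Omega_i$ for all $i$. Apply Proposition 3.1 with $a_i:=x-\omega_i$ and $\delta:=\delta_1$. $\square$

### 4.3. Transversality

**Theorem 4.3.** *Let $\varphi\in\mathcal C$, and let the collection of convex sets $\{\Omega_1,\dots,\Omega_n\}$ be $\varphi$-transversal at $\bar x$ with $\delta_1,\delta_2$. Suppose that $\omega_i\in\Omega_i\cap B_{\delta_2}(\bar x)$, $x_i\in X$ and $x_i^*\in X^*$ satisfy*
$$0<t:=\max_i\|\bar x+x_i-\omega_i\|<\varphi^{-1}(\delta_1),\qquad\sum_i\langle x_i^*,\bar x+x_i-\omega_i\rangle=t.$$
*Then (6) holds. So does (7) if $\varphi\in\mathcal C^1$ is convex and $\varphi'_+(0)>0$.*

**Proof.** Definition 1.1(iii), used with the vectors $a_i:=\bar x+x_i-\omega_i$ in place of $x_i$, gives (4) with $\delta:=\delta_1$. Apply Proposition 3.1. $\square$

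**Remark 4.4.** (1) In each theorem, (6) gives $\sigma\ge t/\varphi(t)$ when $x_i^*\in N_{\Omega_i}(\omega_i)$ for all $i$. It gives $\eta\ge t/(t+\varphi(t))$ when $\sum_i x_i^*=0$. Compare [3, Corollaries 4.8, 4.15 and 4.22].

(2) The Hölder function $\varphi(t)=\alpha^{-1}t^q$, with $\alpha,q>0$, meets the hypotheses of the theorems in [3] only for $q=1$. Inequality (6) applies for every $q>0$ and reads
$$\sigma+(1+\alpha t^{1-q})\,\eta\ge\alpha t^{1-q}.$$

(3) Since (4) has been verified in all three settings, Proposition 3.2 yields [3, Propositions 4.1, 4.9 and 4.16]. Take $x:=\bar x$ in the first and third settings, and $x_i:=0$ in the second.

The next example shows that, for $\varphi(t)=\kappa t$ with $\kappa>1$, neither coefficient on the left of (6) can be decreased in any of the three theorems.

**Example 4.5.** Let $X=\mathbb R^2$ with the maximum norm, $\bar x=0$ and $c:=2/(\kappa-1)$. Put
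$$p_1:=(0,1),\qquad p_2:=(-c,-1),\qquad\Omega_i:=\{x\mid\langle p_i,x\rangle\le0\}.$$
For $t\ge0$, the vector $u:=(\kappa t,-t)$ has norm $\kappa t$ and satisfies $\langle p_i,u\rangle=-t\|p_i\|$, where the dual norms are $\|p_1\|=1$ and $\|p_2\|=1+c$. Thus $\omega_i+a_i+u\in\Omega_i$ whenever $\omega_i\in\Omega_i$ and $\|a_i\|\le t$. All three properties therefore hold, with arbitrary $\delta$, $\delta_1$ and $\delta_2$.

Fix a small $t>0$ and let $a_1:=(t,t)$ and $a_2:=-a_1$. For Theorems 4.1 and 4.3, take $\omega_i:=0$ and $x_i:=a_i$. For Theorem 4.2, take $x:=(-\kappa t,t)$ and $\omega_i:=x-a_i$. In each case $\langle p_i,\omega_i\rangle=0$, so $N_{\Omega_i}(\omega_i)=\mathbb R_+p_i$. Both of the following choices satisfy (5) and $\|x_1^*\|+\|x_2^*\|=1$.

- If $x_i^*:=p_i/(2+c)$, then $\eta=0$ and $\sigma=c/(2+c)=1/\kappa$.
- If $x_2^*:=p_2/(2+2c)$ and $x_1^*:=-x_2^*$, then $\sigma=0$ and $\eta=c/(2+2c)=1/(1+\kappa)$.

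Each choice turns (6) into an equality.

## 5. Transversality of a set-valued mapping to a set

Let $Y$ be another normed space, $F\colon X\rightrightarrows Y$ a mapping with graph $\operatorname{gph}F$, $S\subset Y$ and $\bar y\in F(\bar x)\cap S$. Following [3, Definition 5.1], which extends notions of Ioffe [7], $F$ is called $\varphi$-(semi-, sub-)transversal to $S$ at $(\bar x,\bar y)$ when the pair $\{\operatorname{gph}F,\,X\times S\}$ has the corresponding property there. The next statement covers [3, Propositions 5.2–5.4].

**Proposition 5.1.** *Let $\operatorname{gph}F$ and $S$ be convex, $\varphi\in\mathcal C$ and $\delta_1,\delta_2>0$. Let $(x_1,y_1)\in\operatorname{gph}F$, $y_2\in S$, $a\in X$ and $b_1,b_2\in Y$, with*
$$0<t:=\max\{\|a\|,\|b_1\|,\|b_2\|\}<\varphi^{-1}(\delta_1).$$
*Assume one of the following:*

(i) *$F$ is $\varphi$-semitransversal to $S$ at $(\bar x,\bar y)$ with $\delta_1$, $x_1=\bar x$ and $y_1=y_2=\bar y$;*

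(ii) *$F$ is $\varphi$-subtransversal to $S$ at $(\bar x,\bar y)$ with $\delta_1,\delta_2$, $y_1+b_1=y_2+b_2$ and $(x_1+a,y_1+b_1)\in B_{\delta_2}(\bar x,\bar y)$;*

(iii) *$F$ is $\varphi$-transversal to $S$ at $(\bar x,\bar y)$ with $\delta_1,\delta_2$, $(x_1,y_1)\in B_{\delta_2}(\bar x,\bar y)$ and $y_2\in B_{\delta_2}(\bar y)$.*

*If $x_1^*\in X^*$ and $y_1^*,y_2^*\in Y^*$ satisfy $\langle x_1^*,a\rangle+\langle y_1^*,b_1\rangle+\langle y_2^*,b_2\rangle=t$, then (6) holds with*
$$\sigma=\|x_1^*\|+\|y_1^*+y_2^*\|,\qquad\eta=d\big((x_1^*,y_1^*),N_{\operatorname{gph}F}(x_1,y_1)\big)+d\big(y_2^*,N_S(y_2)\big).$$
*So does (7) if $\varphi\in\mathcal C^1$ is convex and $\varphi'_+(0)>0$.*

**Proof.** Put $x_2:=\bar x$ in cases (i) and (iii), and $x_2:=x_1+a$ in case (ii). Apply Theorem 4.1, 4.2 or 4.3, respectively, in $X\times Y$. Use the points $\omega_i:=(x_i,y_i)$, the displacements $a_1:=(a,b_1)$ and $a_2:=(0,b_2)$, and the functionals $(x_1^*,y_1^*)$ and $(0,y_2^*)$. Since $N_{X\times S}(x_2,y_2)=\{0\}\times N_S(y_2)$, the numbers in (3) have the stated form. $\square$
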